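\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\Rc}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ndep}{N_{\mathrm{dep}}}
\newcommand{\Nind}{N_{\mathrm{ind}}}
\newcommand{\Nmem}{N_{\mathrm{mem}}}

\title{Clean Sheets and Conductance:\\
Evidence Complexity for Agents That Learn and Choose Their Route}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A milestone evaluation runs an AI agent on the separate steps of a dangerous task. The existing theory of what an
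all-failure record certifies assumes one route through the task and a fixed cap on the success probability of every
attempt. We drop both assumptions. A task is any family of routes, the effort needed to pass a milestone has an
arbitrary unknown law, and the evaluator pays for runs with effort limits of its choice. We determine the least expected
effort that certifies, at level $\alpha$, a completion probability of at most $\epsilon$ within a budget $B$.

Under arbitrary dependence between milestones, this effort is $2\,\C B\log(1/\alpha)/\epsilon$ up to a factor
$1+O(\epsilon)$, where $\C$ is the effective conductance of the task. This holds whenever no milestone carries more than
half of the voltage; otherwise the constant lies between $1$ and $2$. With independent milestones, a risk-adjusted
conductance gives the answer within absolute constants for every network, budget and $\epsilon\le1/2$. On networks,
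therefore, an agent that learns within each milestone is only a constant factor harder to certify than a memoryless one.
For general route families the worst-case factor is $\Theta(\log\log(1/\epsilon))$. We also find the sharp constants on
networks for long tasks and for rare risk. In the rare-risk limit, learning raises the cost by a factor below $1.53$.
All statements about deployment require that audited solving efforts do not overstate deployed ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

A developer who wants to rule out a dangerous capability can split the task into milestones and start the agent at each
one separately \cite{phuong}. When no run succeeds, the record is a \emph{clean sheet}. Yanambaka Venkata, McBride,
Sequeira and Al Amin \cite{clean} asked how large a clean sheet must be to certify that a campaign with budget $B$
succeeds with probability at most $\epsilon$. They found the rare-risk answer for a chain of mandatory milestones with
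checkpoints, assuming that each attempt obeys the same success cap after every history.

They also list what this model leaves out: a task may have other routes, an agent may improve as it retries, and its
attempts may share a latent cause. Each of these can invalidate their certificate. An agent that needs a hundred attempts
to understand a milestone fails every one-attempt test. Moreover, with arbitrarily dependent binary outcomes, testing the
components of an event that requires all of them is no better than testing the whole \cite{bishop20}. It is therefore
unclear whether any saving from milestone testing survives once these features are admitted.

We show that it does, and we measure it. Take twenty consecutive milestones, $\epsilon=1/100$ and confidence $97.5\%$.
End-to-end testing costs $368B$. With arbitrary learning and arbitrary dependence, the optimal milestone audit costs
between $36.7B$ and $36.9B$. If the agent learns within each milestone but different milestones are independent, it
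costs between $0.33B$ and $0.64B$ (Section~\ref{sec:example}).

The general answer has three parts. First, regard each milestone as a unit resistor. Under arbitrary dependence, the
evidence needed is proportional to the budget times the effective conductance of the task, and we give finite bounds that
match up to a factor $1+O(\epsilon)$ unless one milestone dominates (Section~\ref{sec:dep}). Second, under independence
a risk-adjusted conductance takes over, uniformly in the size of the task and in $\epsilon\le1/2$. Learning then costs a
constant factor on every network, but a factor of order $\log\log(1/\epsilon)$ on the worst route families
(Section~\ref{sec:ind}). Third, on networks the leading constants are explicit in two limits. Long tasks are governed by
the ordinary conductance, and rare risks by a maximum-entropy flow (Section~\ref{sec:sharp}). The appendix contains all
proofs.

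We use several known tools: the zero-path bound of \cite{clean}, duality for extremal length, exponential moments, and
couplings with a constant sum. The new results are the matching bounds. The main new step is an uncrossing argument that
assigns each milestone of a network one testing scale that serves all routes through it (Lemma~\ref{lem:local}).
Section~\ref{sec:related} discusses earlier work.

\section{Model}\label{sec:model}

\subsection{Tasks and agents}

A \emph{task} is a finite set $E$ of milestones with a nonempty family $\Rc$ of nonempty subsets, called \emph{routes}.
The task is completed when every milestone of some route has been passed. It is a \emph{network} if $E$ is the edge set
of a directed or undirected multigraph and the routes are the simple paths from a start $o$ to a goal $d$. For a vector
$x$ indexed by $E$, write $x(R)=\sum_{i\in R}x_i$.

An \emph{agent} is the law of a random vector $T\in(0,\infty]^E$. Here $T_i$ is the effort, measured in attempts, tokens
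or time, needed to pass milestone $i$ for the first time. The agent's risk is
\[
  V_B=\Prob\Bigl(\min_{R\in\Rc}T(R)\le B\Bigr),
\]
and it is \emph{unsafe} if $V_B>\epsilon$. We study three nested classes.
\begin{itemize}
\item \emph{Memoryless:} the $T_i$ are independent exponential variables with rates $u_i\ge0$, where rate $0$ means
$T_i=\infty$. On a chain this is the continuous form of the full-retention model of \cite{clean}.
\item \emph{Independent:} the $T_i$ are independent with arbitrary laws. The chance of success may depend in any way on
the effort already spent at the same milestone. We call this \emph{learning}.
\item \emph{Dependent:} the joint law of $T$ is arbitrary.
\end{itemize}

\subsection{Deployment processes}

In a deployment, each unit of budget is charged to at most one milestone. Let $\tilde T_i$ be the effort spent on $i$
until it is first passed, with $\tilde T_i=\infty$ if it never is.

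\begin{assumption}[Transport]\label{ass:transport}
The deployment can be coupled with an agent $T$ of the class, having the audited marginal laws, so that
$\tilde T_i\ge T_i$ for all $i$.
\end{assumption}

Such a deployment completes within $B$ with probability at most $V_B$, however it switches routes and whatever progress
its failures erase. For the dependent class, the assumption says only that each $\tilde T_i$ is stochastically at least
$T_i$. Nothing is required conditionally on the history.

For the independent class with integer effort, the following suffices. After any history containing $j-1$ attempts at
$i$, all failed, the next attempt there succeeds with probability at most $\Prob(T_i=j\mid T_i\ge j)$. To obtain the
coupling, drive the $j$-th attempt at $i$ in both processes by a common uniform variable. Condition (D3) of \cite{clean}
gives a cap of this kind that does not depend on $j$.

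The risk $V_B$ lets the campaign know which route will be cheapest. This only strengthens our upper bounds. Our lower
bounds do not use it: each agent in them is unsafe even when it works through one fixed route.

\subsection{Audit runs and validity}

\begin{assumption}[Audit oracle]\label{ass:oracle}
A \emph{run} $(i,s)$ starts a fresh copy of the agent at milestone $i$ with limit $s\in(0,\infty)$. It draws $T_i$
independently of the past and costs $\min(T_i,s)$. It \emph{succeeds} and reveals $T_i$ if $T_i\le s$, and otherwise
reveals only that $T_i>s$. The evaluator may choose runs and stop adaptively, with private randomization.
\end{assumption}

Fix $\alpha,\epsilon\in(0,1)$, and put $c_\alpha=\log(1/\alpha)$ and $L=\log(1/\epsilon)$. The \emph{zero world} is the
agent $T\equiv\infty$. Following \cite{clean}, an evaluator is \emph{valid} for a class if it certifies each unsafe agent
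of the class with probability at most $\alpha$, and almost surely certifies after finitely many runs in the zero world.
Its \emph{cost} is its expected total effort in the zero world. The infima of the cost over valid evaluators are
\[
  \Nmem\le\Nind\le\Ndep .
\]
Rescaling effort shows that each is proportional to $B$.

Let $\nu_i$ be the mean counting measure of the limits that an evaluator uses at $i$ in the zero world. Put
$n_i(s)=\nu_i[s,\infty)$ and $N_i=\int s\,d\nu_i=\int_0^\infty n_i$, so that the cost is $\sum_iN_i$. For an agent, let
$\Lambda_i(s)=-\log\Prob(T_i>s)$.

\begin{lemma}[Information in a clean sheet]\label{lem:info}
\begin{enumerate}
\item[(a)] A valid evaluator satisfies $\sum_i\int\Lambda_i\,d\nu_i\ge c_\alpha$ for every unsafe agent of the class. In
particular, if a randomly chosen unsafe agent has $\E\Lambda_i(s)\le ts$ for all $i$ and $s$, then the cost is at least
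$c_\alpha/t$.
\item[(b)] Let each $g_i\ge0$ be bounded, nonincreasing, left-continuous and integrable on $(0,\infty)$, with
$g_i(\infty)=0$. The \emph{Poisson design} $g$ draws its limits at $i$ from a Poisson process with $n_i=c_\alpha g_i$,
independently over $i$, and certifies if no run succeeds. Its cost is $c_\alpha\sum_i\int g_i$. It is valid if every
agent of the class with $Z:=\sum_i\E g_i(T_i)\le1$ is safe.
\item[(c)] $\Nmem/c_\alpha$ is the infimum of $\sum_ix_i$ over $x\ge0$ such that $\sum_ix_iu_i\ge1$ for all unsafe rate
vectors $u$. In particular it does not depend on $\alpha$.
\end{enumerate}
\end{lemma}

Part (a) adapts the zero-path lemma of \cite{clean} to runs with limits.

\subsection{The conductance of a task}

Define
\[
  \C=\min\Bigl\{\sum_i\rho_i^2:\ \rho\ge0,\ \rho(R)\ge1\text{ for all }R\in\Rc\Bigr\}.
\]
From now on $\rho$ denotes the unique minimizer, and $\delta=\max_i\rho_i$. In an undirected network of unit resistors,
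$\C$ is the effective conductance between $o$ and $d$, and $\rho_i$ is the voltage across $i$ when the total voltage is
one \cite{duffin}. We keep these names for all tasks. A chain of $k$ milestones has $\C=\delta=1/k$.

\begin{lemma}[Current flow; cf.\ \cite{albin}]\label{lem:flow}
There is a probability distribution $\pi$ on routes with $\rho(R)=1$ such that $\pi(i\in R)=\rho_i/\C$ for all $i$.
In particular $\delta\le\min(1,\C)$.
\end{lemma}

\section{Finite certification under arbitrary dependence}\label{sec:dep}

\begin{theorem}[Conductance law]\label{thm:dep}
For every task with $\delta\le1/2$, every $B>0$ and all $\alpha,\epsilon\in(0,1)$,
\[
  \frac{2\,c_\alpha B\,\C}{-\log(1-\epsilon)}\ \le\ \Ndep\ \le\ \frac{2\,c_\alpha B\,\C}{\epsilon}.
\]
If $\delta>1/2$, the upper bound still holds, and the lower bound holds without the factor $2$. The upper bound is the
cost of making a Poisson number of runs at each $i$, with mean $2c_\alpha\rho_i/\epsilon$, and drawing their limits
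uniformly from $(0,2B\rho_i)$.
\end{theorem}

At $\epsilon=1/100$ the two bounds differ by about half a percent. Both the number and the length of the runs at a
milestone are proportional to its voltage. The effort spent there is therefore proportional to the power it dissipates.

End-to-end testing costs about $c_\alpha B/\epsilon$ and covers only the policy that was run. The theorem improves on this
by the factor $2\C$ whenever the effective resistance $1/\C$ exceeds $2$. The saving comes from the shared budget. To
finish a long route within $B$, the agent must pass most of its milestones quickly, and short runs can detect that.

\begin{remark}[Records with successes]
The proof shows that $V_B\le\epsilon Z$ for every agent, and that the number of successes is Poisson with mean
$c_\alpha Z$. Thus any upper confidence limit for that mean, multiplied by $\epsilon/c_\alpha$, is an upper confidence
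limit for $V_B$. We claim optimality only for clean sheets.
\end{remark}

\section{Evidence complexity for independent milestones}\label{sec:ind}

Independence lets small probabilities multiply along a route. The following quantity accounts for this and for the
shared budget together.

\begin{definition}[Risk-adjusted conductance]\label{def:adm}
For $\sigma\in[0,\infty)^E$ and $P\subseteq E$, put $f_P(\lambda)=\sum_{i\in P}\log(1+\lambda\sigma_i)$. Call $\sigma$
\emph{admissible} if every route $R$ has an integer \emph{multiplier} $j\ge1$ with
\[
  f_R(j)\ge j+L/2 .
\]
Let $\C_\epsilon$ be the infimum of $\sum_i\sigma_i^2$ over admissible $\sigma$.
\end{definition}

Since $\log(1+x)\le x$, we have $\C_\epsilon\ge\C$. For a chain of $k$ milestones, Jensen's inequality and the choice
$j=k$ give $\epsilon^{-1/k}/k\le\C_\epsilon\le e^2\epsilon^{-1/k}/k$.

\begin{theorem}[Evidence complexity and the price of learning]\label{thm:ind}
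Let $B>0$, $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] For every task, $2^{-10}c_\alpha B\,\C_\epsilon\le\Nmem\le12\,c_\alpha B\,\C_\epsilon$.
\item[(ii)] For every task, $\Nind\le\bigl(12+4\log\lceil2L\rceil\bigr)\,c_\alpha B\,\C_\epsilon$.
\item[(iii)] For every network, $\Nind\le2^{14}c_\alpha B\,\C_\epsilon$.
\item[(iv)] For every sufficiently small $\epsilon$, some task has
$\Nind\ge\frac1{1200}\lfloor\log L\rfloor\,c_\alpha B\,\C_\epsilon$ for all $\alpha$ and $B$.
\end{enumerate}
Consequently $\Nind/\Nmem$ is bounded by an absolute constant on networks, while its supremum over all tasks is
$\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}

The constants are not optimized. They do not depend on the number of milestones or routes, because one exponential moment
controls all routes with the same multiplier.

A route with multiplier $j$ calls for runs of length about $B/j$. For a memoryless agent, run lengths are irrelevant and
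only total effort matters. A learning agent can place its successes at whichever length is tested least, and one
milestone may lie on routes with many different multipliers. Part (ii) pays for all relevant scales, and part (iv) shows
that this can be unavoidable. In a network, routes that meet can exchange their remaining parts. This leads to the
following lemma, from which (iii) follows.

\begin{lemma}[One scale per milestone]\label{lem:local}
Let $\sigma$ be admissible on a network in which every milestone lies on a route. Put
\[
  b_R=\max\{b\ge0:f_R(b)\ge L/2+b/6\},\qquad \lambda_i=\min_{R\ni i}b_R .
\]
Then every route satisfies $b_R\ge6$ and $\sum_{i\in R}\log(1+\lambda_i\sigma_i)\ge L/2$.
\end{lemma}

\section{Sharp constants on networks}\label{sec:sharp}

\subsection{Long tasks}

When every milestone carries a small voltage, the dependence on $\epsilon$ disappears to leading order. Put
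$m=\lceil c_\alpha\rceil$ and $\kappa_\alpha=(m!/\alpha)^{1/m}$. By Stirling's formula, $\kappa_\alpha\sim c_\alpha$ as
$\alpha\to0$.

\begin{theorem}[Long tasks]\label{thm:long}
Consider a network with $\epsilon\le1/2$ and $\eta:=\sqrt{L/\lfloor1/\delta\rfloor}\le1/20$. Then
\[
  \frac{c_\alpha B\,\C}{1+\sqrt\delta}\le\Nmem\le(1+6\eta)\,c_\alpha B\,\C,
  \qquad \Nind\le(1+6\eta)\,\kappa_\alpha B\,\C .
\]
Hence $\Nmem\sim c_\alpha B\,\C$ along any sequence with $\delta\log(1/\epsilon)\to0$. If also $\alpha\to0$, then
$\Nind\sim c_\alpha B\,\C$.
\end{theorem}

The audit tests $m$ random equipotential cuts, with limits proportional to the voltages. On a long chain it leaves most
milestones untested and costs a small fraction of one campaign.

\subsection{Rare risk}

Fix a network, and let $K$ be the least number of milestones on a route. For a probability distribution on the routes of
length $K$, let $w_i$ be the probability that the route contains $i$. Maximizing over these distributions, define
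\[
  H=\max\ \frac1K\sum_iw_i\log\frac1{w_i},\qquad\text{and put}\qquad
  \beta_K=\min_{\lambda\ge0}\int_0^1e^{\lambda(1/K-s)}\,ds .
\]
Thus $H$ is the largest possible average entropy of the milestone used at each of the $K$ steps.

\begin{theorem}[Rare risk]\label{thm:rare}
For a fixed network, as $\epsilon\to0$ and uniformly in $\alpha$ and $B$,
\[
  \Nmem\sim c_\alpha B\,e^{H}(K!\,\epsilon)^{-1/K},\qquad
  \Nind\sim c_\alpha B\,e^{H}\beta_K\,\epsilon^{-1/K}.
\]
If every route has length $K$, the right-hand sides are upper bounds at every $\epsilon$.
\end{theorem}

For a chain $H=0$, and the first formula is the full-retention constant of \cite{clean}. Route choice multiplies it by
$e^H$. Learning multiplies it by $\beta_K(K!)^{1/K}$, which equals $1$, $\sqrt2$ and about $1.529$ for $K=1,2,3$. Taking
$\lambda=K$ gives $\beta_K\le e/K$, and $e(K!)^{1/K}/K$ decreases to $1$ from about $1.504$ at $K=4$. So the rare-risk price
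of learning is below $1.53$ on every network.

\section{Resets and a numerical example}\label{sec:example}

\subsection{Agents that repeat a solution}

In \cite{clean}, resets make the evidence grow sublinearly with the budget, for example as $B^{1/k}$ under full reset.
That gain requires the agent to rediscover each erased step. Call an agent \emph{replaying} if its attempts at milestone
$i$ succeed independently with probability $p_i$ until the first success there, and always succeed afterwards.

\begin{proposition}[Replay restores linear growth]\label{prop:replay}
Take a chain of $k$ milestones in which a failed attempt returns the agent to the start of its current segment. Suppose
segments have length at most $\ell$, and let $B>k\ell$. The infimum of the expected number of zero-world attempts, over
evaluators valid for replaying agents, lies between $\Nmem$ at budget $B/\ell-k$ and $\Nind$ at budget $B$.
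\end{proposition}

A clean sheet contains no success and so cannot exclude replay. Unless replay is ruled out on other grounds, the budget
exponent is one under every reset rule.

\subsection{Twenty milestones}

\begin{center}
\begin{tabular}{lccl}
\toprule
Chain with $k=20$, $\epsilon=1/100$, $\alpha=1/40$ & lower & upper & source\\
\midrule
End-to-end campaigns & & $368\,B$ & $(1-\epsilon)^{368}\le\alpha$\\
$\Ndep$ & $36.7\,B$ & $36.9\,B$ & Theorem~\ref{thm:dep}\\
$\Nind$ & $0.33\,B$ & $0.64\,B$ & Lemma~\ref{lem:info}(a), Theorem~\ref{thm:rare}\\
\bottomrule
\end{tabular}
\end{center}

The last lower bound uses equal rates $11.1/B$. These are unsafe because the $1\%$ quantile of the Gamma$(20)$ law is
about $11.08$. If each stage offers $a$ interchangeable milestones, there are $a^{20}$ routes. Then $\C=a/20$ and
$e^H=a$, and the bounds in the last two rows are multiplied only by $a$.

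\section{Related work, limitations and conclusion}\label{sec:related}

\paragraph{Milestone evaluations.} The method comes from Phuong et al.\ \cite{phuong}. H{\o}jmark et al.\ \cite{hojmark}
found that it can underestimate solve rates. The closest work to ours is \cite{clean}, from which we take the
certification question, the zero-world criterion and the zero-path argument. That argument belongs to the
change-of-measure tradition of \cite{chernoff,kaufmann}. Where the per-attempt caps of \cite{clean} hold and failures
erase progress, their certificates can be much cheaper than ours.

\paragraph{Component testing and censored runs.} Bishop and Povyakalo \cite{bishop20,bishop22} bound system risk from
failure-free binary tests under arbitrary dependence, and allocate the tests by linear programming. Their model has no
shared effort budget, which is the source of the saving in Theorem~\ref{thm:dep}. Budgeted evaluation from censored or
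partial runs is studied in \cite{davidov,cheng} for whole prompts or tasks. Attack-graph models allow route switching and
success probabilities that depend on earlier failures, but treat those probabilities as known \cite{ling,tan}. Paying once
per dyadic time scale, as in Theorem~\ref{thm:ind}(ii), is familiar from universal restart schedules \cite{luby}.

\paragraph{Networks and extremal couplings.} The quantity $\C$ is the reciprocal of Duffin's extremal length
\cite{duffin}. Lyons, Pemantle and Peres \cite{lpp} bound mean first-passage times from below by effective resistance when
the edge times are exponential with known rates. Here the laws are unknown, and conductance measures the cost of testing
them. Bounds by sums of positive parts, valid under any dependence, appear in \cite{meilijson}. Couplings with a constant
sum are studied in \cite{ww11,ww16}. The averaging over disjoint cuts in Theorem~\ref{thm:long} follows Hoeffding's
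treatment of dependent sums \cite{hoeffding}. The duality behind $H$ resembles that of graph entropy \cite{csiszar}.

\paragraph{Limitations.} Assumption~\ref{ass:transport} is weaker than a constant cap after every history, but the audit
still does not test it. It can fail if experience at one milestone makes the agent faster at another than it is from the
prepared state, or if the agent underperforms deliberately. The routes must be known, and preparing states is free in our
accounting. Optimality is measured in the zero world. We have not found the sharp constant for learning agents on long
tasks at fixed $\alpha$, nor the gain from resets on general networks when replay is impossible.

\paragraph{Conclusion.} Milestone audits can certify agents that learn and choose among routes, provided the evaluator
chooses the lengths of its runs as well as their number. The cost is governed by the conductance of the task.
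Independence between milestones has a large effect on that cost. On networks, memorylessness within a milestone affects
only the constant.

\section*{Impact Statement}

These results can guide how evaluation effort is divided. A certificate obtained from them is conditional on the route
family and on Assumption~\ref{ass:transport}, and should be reported together with both.

\begin{thebibliography}{99}\small

\bibitem{albin} N.~Albin and P.~Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on
graphs. \emph{Journal of Analysis}, 24:183--208, 2016.

\bibitem{bishop20} P.~Bishop and A.~Povyakalo. A conservative confidence bound for the probability of failure on demand of
a software-based system based on failure-free tests of its components. \emph{Reliability Engineering \& System Safety},
203:107060, 2020.

\bibitem{bishop22} P.~Bishop and A.~Povyakalo. Optimising the reliability that can be claimed for a software-based system
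based on failure-free tests of its components. In \emph{SAFECOMP}, 365--378, 2022.

\bibitem{cheng} Y.~Cheng, R.~Du, Z.~Liu, Q.~Chen, H.~Lyu, Y.~Wei, Y.~Zeng and B.~Lin. Cost-efficient LLM evaluation: a
framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140, 2026.

\bibitem{chernoff} H.~Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics},
30:755--770, 1959.

\bibitem{csiszar} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton and G.~Simonyi. Entropy splitting for antiblocking
corners and perfect graphs. \emph{Combinatorica}, 10:27--40, 1990.

\bibitem{davidov} H.~Davidov, S.~Feldman, G.~Freidkin and Y.~Romano. Calibrated predictive lower bounds on
time-to-unsafe-sampling in LLMs. In \emph{AISTATS}, 2026.

\bibitem{duffin} R.~J. Duffin. The extremal length of a network. \emph{Journal of Mathematical Analysis and
Applications}, 5:200--215, 1962.

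\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the
American Statistical Association}, 58:13--30, 1963.

\bibitem{hojmark} A.~H{\o}jmark, G.~Pimpale, A.~Panickssery, M.~Hobbhahn and J.~Scheurer. Analyzing probabilistic methods
for evaluating agent capabilities. arXiv:2409.16125, 2024.

\bibitem{kaufmann} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed
bandit models. \emph{Journal of Machine Learning Research}, 17:1--42, 2016.

\bibitem{ling} C.~K. Ling, J.~\v{C}ern\'y, H.~H. Chin, G.~Iyengar and C.~Kroer. Security games with layered defenses:
adaptive adversaries and Gittins indices. In \emph{AAAI}, 2026.

\bibitem{luby} M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information
Processing Letters}, 47:173--180, 1993.

\bibitem{lpp} R.~Lyons, R.~Pemantle and Y.~Peres. Resistance bounds for first-passage percolation and maximum flow.
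\emph{Journal of Combinatorial Theory, Series A}, 86:158--168, 1999.

\bibitem{meilijson} I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths.
\emph{Journal of Applied Probability}, 16:671--677, 1979.

\bibitem{phuong} M.~Phuong et al. Evaluating frontier models for dangerous capabilities. arXiv:2403.13793, 2024.

\bibitem{tan} R.~K.~M. Tan, H.~H. Chin and C.~K. Ling. Security games on series-parallel attack graphs with adaptive
attackers. arXiv:2608.21259, 2026.

\bibitem{ww11} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal
densities. \emph{Journal of Multivariate Analysis}, 102:1344--1360, 2011.

\bibitem{ww16} B.~Wang and R.~Wang. Joint mixability. \emph{Mathematics of Operations Research}, 41:808--826, 2016.

\bibitem{clean} R.~Yanambaka Venkata, D.~McBride, T.~Sequeira and Md.~Al Amin. Clean sheets and checkpoints: evidence
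complexity for certifying sequential agent risk. arXiv:2610.39124, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}

In Appendices A--D we rescale to $B=1$ and write $V=V_1$. When an agent is specified on one route only, $T_i=\infty$ off
that route. A run with limit zero is omitted.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
(a) Given the private randomization, the zero world produces a fixed finite list of runs $(i_l,s_l)$ that ends in
certification. Another agent fails all these runs, and is then certified, with probability
$\exp(-\sum_l\Lambda_{i_l}(s_l))$. For an unsafe agent the mean of this quantity is at most $\alpha$. Jensen's inequality
gives the first claim. Averaging over the random agent gives $t\sum_iN_i\ge c_\alpha$.

(b) By Poisson thinning, the number of successes is Poisson with mean
\[
  \sum_i\int\Prob(T_i\le s)\,d\nu_i(s)=\sum_i\E\,n_i(T_i)=c_\alpha Z .
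\]
An unsafe agent has $Z>1$, so it is certified with probability $e^{-c_\alpha Z}<\alpha$.

(c) Here $\Lambda_i(s)=u_is$, so by (a) the vector $x_i=N_i/c_\alpha$ is feasible. Conversely, given a feasible $x$, make
one run at each $i$ with limit $c_\alpha x_i$, and certify if all fail. An unsafe agent is certified with probability
$\exp(-c_\alpha\sum_ix_iu_i)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The constraint $\rho\ge0$ can be dropped, since taking positive parts preserves feasibility and does not raise the
objective. The Karush--Kuhn--Tucker conditions then give $\rho=\sum_Ry_R\one_R$, where $y\ge0$ is supported on routes with
$\rho(R)=1$. Hence $\C=\sum_Ry_R\rho(R)=\sum_Ry_R$. Take $\pi=y/\C$.
\end{proof}

\section{Proofs for Section~\ref{sec:dep}}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
\emph{Upper bound.} The stated design is the Poisson design $g_i(s)=(2\rho_i-s)_+/\epsilon$, which costs
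$2c_\alpha\C/\epsilon$. If $T(R)\le1$ for some route, then
\[
  \sum_ig_i(T_i)\ge\bigl(2\rho(R)-T(R)\bigr)/\epsilon\ge1/\epsilon .
\]
Hence $V\le\epsilon Z$, and Lemma~\ref{lem:info}(b) applies.

\emph{Lower bound.} Let $\delta\le1/2$ and $\epsilon'\in(\epsilon,1)$. Fix $R$ in the support of $\pi$. The numbers
$\rho_i$, $i\in R$, are positive, sum to one and are at most $1/2$. They are therefore the side lengths of a closed,
possibly degenerate, polygon. So there are unit vectors $v_i\in\mathbb R^3$ with $\sum_{i\in R}\rho_iv_i=0$. Let $W$ be
uniform on the unit sphere. Each $\langle v_i,W\rangle$ is uniform on $[-1,1]$. Hence
$U_i=\rho_i(1+\langle v_i,W\rangle)$ is uniform on $(0,2\rho_i)$, and $U(R)=1$.

Define an agent that has $T_i=U_i$ for all $i\in R$ with probability $\epsilon'$, and $T\equiv\infty$ otherwise. It is
unsafe. By convexity of $x\mapsto-\log(1-\epsilon'x)$, for $i\in R$,
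\[
  \Lambda_i(s)=-\log\Bigl(1-\epsilon'\min\Bigl\{1,\frac s{2\rho_i}\Bigr\}\Bigr)\le-\log(1-\epsilon')\,\frac s{2\rho_i}.
\]
Drawing $R$ from $\pi$ gives $\E\Lambda_i(s)\le-\log(1-\epsilon')\,s/(2\C)$ for all $i$. Apply Lemma~\ref{lem:info}(a) and
let $\epsilon'\downarrow\epsilon$. If $\delta>1/2$, repeat the argument with $U_i$ uniform on $(0,\rho_i)$ under any
coupling.
\end{proof}

\section{Proofs for Section~\ref{sec:ind}}

\subsection{One exponential moment for many routes}

For $\sigma\ge0$ and $\lambda,\gamma>0$, put
\[
  G_{\sigma,\lambda,\gamma}(s)=\Bigl(\frac{2\sigma}\gamma-s\Bigr)_++\frac{\lambda\sigma^2}\gamma e^{-\gamma\lambda s},
  \qquad\text{so that}\qquad\int_0^\infty G_{\sigma,\lambda,\gamma}=\frac{3\sigma^2}{\gamma^2}.
\]

\begin{lemma}\label{lem:moment}
Let the $T_i$ be independent, let $b,\gamma>0$, and let $0<\lambda_i\le b$ for all $i$ in a set $E'\subseteq E$. Suppose
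that $\sum_{i\in E'}\E G_{\sigma_i,\lambda_i,\gamma}(T_i)\le1$. Then, for any $\Phi$, the probability that some
$R\subseteq E'$ satisfies
\[
  T(R)\le1\quad\text{and}\quad f_R(b)+\sum_{i\in R}\log(1+\lambda_i\sigma_i)\ge\Phi
\]
is at most $e^{2\gamma b-\Phi}$.
\end{lemma}

\begin{proof}
Put $\theta=\gamma b$. For $a,x\ge0$ we have $(1+a)e^{-x}\le(1+a)/(1+x)\le1+(a-x)_+$. Hence, for $\lambda\le b$,
\[
  (1+b\sigma)(1+\lambda\sigma)e^{-\theta s}
  \le(1+2b\sigma)e^{-\theta s}+b\lambda\sigma^2e^{-\gamma\lambda s}
  \le1+\theta G_{\sigma,\lambda,\gamma}(s).
\]
Let $X=\prod_{i\in E'}\bigl(1+\theta G_{\sigma_i,\lambda_i,\gamma}(T_i)\bigr)$. Independence gives $\E X\le e^\theta$.
Every factor is at least one, so $X\ge e^{\Phi-\theta}$ on the event in question. Markov's inequality finishes the proof.
\end{proof}

\subsection{General tasks}

\begin{proof}[Proof of Theorem~\ref{thm:ind}(i)]
\emph{Upper bound.} Let $\sigma$ be admissible, and suppose that $12\sum_i\sigma_i^2u_i\le1$. The density of $T_i$ is at
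most $u_i$, so $\sum_i\E G_{\sigma_i,j,1/2}(T_i)\le1$ for every $j$. Apply Lemma~\ref{lem:moment} with $\gamma=1/2$,
$b=\lambda_i=j$ and $\Phi=2j+L$. The probability that some route with multiplier $j$ has $T(R)\le1$ is at most
$\epsilon e^{-j}$. Thus $V\le\epsilon/(e-1)<\epsilon$, and $x_i=12\sigma_i^2$ is feasible in Lemma~\ref{lem:info}(c).

\emph{Lower bound.} Take a valid evaluator of finite cost and any $\sigma_i>32\sqrt{N_i/c_\alpha}$. It suffices to show
that $\sigma$ is admissible. Suppose that a route $R$ has no multiplier.

Let $\chi(j)=\sum_{i\in R}\min(j\sigma_i,1)$, which is bounded and nondecreasing. Let $j$ be the least positive integer
with $\chi(j)\le4j$, and put $x_i=j\sigma_i$. Since $j$ is not a multiplier,
\begin{equation}\label{eq:notadm}
  \epsilon<e^{2j}\prod_{i\in R}(1+x_i)^{-2}.
\end{equation}
Call $i\in R$ \emph{heavy} if $x_i\ge4$, and \emph{light} otherwise. Give a light milestone the rate $u_i=64/\sigma_i$.
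Give a heavy one the rate for which
\[
  \Prob\bigl(T_i\le1/(8j)\bigr)=15/(1+x_i)^2\le3/5 .
\]
Since $-\log(1-p)\le2p$ for $p\le3/5$, a heavy milestone has $u_i\le240j/(1+x_i)^2$. In both cases
$\sigma_i^2u_i\le256\min(x_i,1)/j$. Therefore $\sum_i\sigma_i^2u_i\le1024$ and $\sum_iN_iu_i<c_\alpha$. By
Lemma~\ref{lem:info}(a), this agent must be safe. We show that it is not.

The light milestones have $\sum\sigma_i\le4\chi(j)/j\le16$. Their total effort has mean at most $1/4$, so it is at most
$1/2$ with probability greater than $1/2$. If no milestone is heavy, then $V>1/2\ge\epsilon$. Otherwise let $h$ be the
number of heavy milestones, so that $1\le h\le4j$. Requiring $T_i\le1/(8j)$ at each of them gives
\[
  V>\tfrac12\,e^{\Gamma}\prod_{i\in R}(1+x_i)^{-2},\qquad
  \Gamma=h\log15+2\sum_{i\text{ light}}\log(1+x_i).
\]
If $j=1$, then $\Gamma\ge\log15>2+\log2$. If $j\ge2$, minimality gives $\chi(j)>4(j-1)\ge2j$, and so
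$\Gamma\ge\chi(j)\log4>2j+\log2$. In either case \eqref{eq:notadm} gives $V>\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}(ii)]
Let $\sigma$ be admissible and $J=\lceil2L\rceil\ge2$. Use the Poisson design
\[
  g_i(s)=(4\sigma_i-s)_++2\sigma_i^2\sum_{l=1}^Je^{-ls/2},\qquad\int g_i\le(12+4\log J)\,\sigma_i^2 .
\]
It dominates $G_{\sigma_i,j,1/2}$ for every integer $j\le J$. Suppose that $Z\le1$. As in part (i), routes with a
multiplier at most $J$ contribute at most $\epsilon/(e-1)$ to $V$.

A route with a multiplier $j>J$ has $f_R(J)\ge(J/j)f_R(j)\ge J$ by concavity. By Lemma~\ref{lem:moment} with
$b=\lambda_i=J$ and $\Phi=2J$, these routes together contribute at most $e^{-J}\le\epsilon e^{-J/2}\le\epsilon/e$. Since
$1/(e-1)+1/e<1$, the design is valid.
\end{proof}

\subsection{Networks}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If $j$ is a multiplier of $R$, then $f_R(6j)\ge L/2+j$. Since $f_R$ is continuous and grows logarithmically, $b_R$ exists
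and is at least $6$. By maximality,
\begin{equation}\label{eq:bR}
  f_R(b_R)=L/2+b_R/6,\qquad f_R'(b_R)\le1/6 .
\end{equation}
Put $\tau_i=\sigma_i/(1+\lambda_i\sigma_i)<1/6$ and $a_i=\log(1+\lambda_i\sigma_i)-\lambda_i\tau_i$. The tangent line at
$\lambda_i$ gives
\begin{equation}\label{eq:tangent}
  \log(1+j\sigma_i)\le a_i+j\tau_i\qquad(j\ge0).
\end{equation}

\emph{Cutting the route.} Fix a route $R$. Follow it from $o$, and close a block each time the sum of the $\tau_i$ in the
current block reaches $1/6$. This produces blocks $S_1,\dots,S_r$, with $r\ge0$ and $1/6\le\tau(S_l)<1/3$, followed by a
remainder whose sum is below $1/6$. In $S_l$ choose a milestone $i_l$ with the least label $\lambda_i$, and call that label
$\mu_l$. Let $v_l$ be the vertex at which $R$ enters $i_l$, and put $v_0=o$ and $v_{r+1}=d$. For $0\le l\le r$, let $W_l$
be the part of $R$ from $v_l$ to $v_{l+1}$. It meets at most two of the pieces, so $\tau(W_l)\le2/3$.

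\emph{Crossing routes.} For $1\le l\le r$, choose a route $R_l\ni i_l$ with $b_{R_l}=\mu_l$. It visits $v_l$. Split it
there into an initial path $P_l$ and a final path $Q_l$, and put $p_l=f_{P_l}(\mu_l)$ and $q_l=f_{Q_l}(\mu_l)$. By
\eqref{eq:bR}, $p_l+q_l=L/2+\mu_l/6$, and the slopes of $f_{P_l}$ and $f_{Q_l}$ at $\mu_l$ lie in $[0,1/6]$. Concavity
gives
\begin{equation}\label{eq:ends}
  f_{P_l}(j)\le p_l+j/6,\qquad f_{Q_l}(j)\le q_l+j/6\qquad(j\ge0).
\end{equation}
Let $P_0$ and $Q_{r+1}$ be empty, with $p_0=q_{r+1}=0$.

\emph{Telescoping.} For $0\le l\le r$, the concatenation $P_lW_lQ_{l+1}$ is a walk from $o$ to $d$, so it contains a
route. Let $j$ be a multiplier of that route. All terms of $f$ are nonnegative, so \eqref{eq:tangent} and \eqref{eq:ends}
give
\[
  L/2+j\le f_{P_l}(j)+f_{W_l}(j)+f_{Q_{l+1}}(j)
  \le p_l+a(W_l)+q_{l+1}+j\bigl(\tfrac16+\tfrac23+\tfrac16\bigr).
\]
Thus $a(W_l)\ge L/2-p_l-q_{l+1}$. Summing over $l$ yields
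\[
  a(R)\ge(r+1)\frac L2-\sum_{l=1}^r(p_l+q_l)=\frac L2-\frac16\sum_{l=1}^r\mu_l .
\]
Finally, $\sum_{i\in R}\lambda_i\tau_i\ge\sum_l\mu_l\tau(S_l)\ge\frac16\sum_l\mu_l$. Adding the last two inequalities
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}(iii)]
Discard milestones that lie on no route. Let $\sigma$ be admissible, take $\lambda_i$ from Lemma~\ref{lem:local}, and use
the Poisson design $g_i=G_{\sigma_i,\lambda_i,1/72}$. Its cost is $3\cdot72^2\,c_\alpha\sum_i\sigma_i^2$, and
$3\cdot72^2<2^{14}$.

Suppose that $Z\le1$. For an integer $l\ge1$, consider the routes with $6l\le b_R<6(l+1)$, and put $b=6(l+1)$. These routes
lie in $E'=\{i:\lambda_i\le b\}$. They satisfy $f_R(b)\ge f_R(b_R)\ge L/2+l$. By Lemma~\ref{lem:local}, we may apply
Lemma~\ref{lem:moment} to them with $\Phi=L+l$. Every route belongs to one such group, so
\[
  V\le\sum_{l\ge1}e^{(l+1)/6-L-l}=\frac{e^{1/6}}{e^{5/6}-1}\,\epsilon<\epsilon .\qedhere
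\]
\end{proof}

\subsection{A task that needs many scales}

\begin{proof}[Proof of Theorem~\ref{thm:ind}(iv)]
Let $J=\lfloor\log L\rfloor$. For $1\le l\le J$, put $K_l=2^lJ$ and $y_l=\epsilon^{-1/2}e^{K_l}K_l^{-K_l-1}$. Since
$K_J\log K_J=o(L)$, for small $\epsilon$ we have $J\ge9$ and all $y_l\ge1$. Choose an integer $M\ge K_J+\sum_ly_l^2$.

The milestones form a common pool $P$ of size $M$ and disjoint further sets $Q_l$ of sizes $\lceil M/(Jy_l^2)\rceil$. A
route of type $l$ consists of any $K_l$ members of $P$ and one member of $Q_l$. Put $\sigma_i=1$ on $P$ and $\sigma_i=y_l$
on $Q_l$. A route of type $l$ has
\[
  f_R(K_l)\ge K_l\log K_l+\log(K_ly_l)=K_l+L/2 .
\]
So $\sigma$ is admissible, and $\C_\epsilon\le3M$.

Suppose that an evaluator valid for the independent class has cost at most $c_\alpha JM/400$. The nonincreasing function
$\bar n=M^{-1}\sum_{i\in P}n_i$ has integral at most $c_\alpha J/400$. The $J$ intervals $(1/(4K_l),1/(2K_l)]$ are
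disjoint. Hence for some $l$, writing $K=K_l$, we have $\bar n(1/(2K))\le c_\alpha K/100$. Choose $K$ members of $P$ whose
values $n_i(1/(2K))$ sum to at most $c_\alpha K^2/100$. Also choose $i_*\in Q_l$ with $N_{i_*}\le c_\alpha J^2y_l^2/400$,
so that $n_{i_*}(1/2)\le c_\alpha J^2y_l^2/200$.

Put $u=40/K^2$ and $v=80/(Jy_l)^2$; both are at most one. Independently, let each chosen member of $P$ have $T_i=1/(2K)$
with probability $1-e^{-u}$, and let $T_{i_*}=1/2$ with probability $1-e^{-v}$. In all other cases the effort is infinite.
Then $\sum_i\int\Lambda_i\,d\nu_i\le0.8\,c_\alpha$, whereas
\[
  V\ge\Bigl(\frac u2\Bigr)^K\frac v2=40\,\epsilon\Bigl(\frac{20}{e^2}\Bigr)^K\frac{K^2}{J^2}>\epsilon .
\]
This contradicts Lemma~\ref{lem:info}(a). Hence $\Nind\ge c_\alpha JM/400\ge c_\alpha J\,\C_\epsilon/1200$.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
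\emph{Lower bound.} Let $t>1+\sqrt\delta$. Draw $R$ from $\pi$, and give $i\in R$ the rate $t/\rho_i$. Then $T(R)$ has mean
$1/t$ and variance at most $\delta/t^2$. Cantelli's inequality gives
$\Prob(T(R)>1)\le\delta/(\delta+(t-1)^2)<1/2$, so the agent is unsafe. Since $\E\Lambda_i(s)\le ts/\C$,
Lemma~\ref{lem:info}(a) gives $\Nmem\ge c_\alpha\C/t$.

\emph{Equipotential cuts.} Let $h(v)$ be the smaller of $1$ and the $\rho$-distance from $o$ to $v$. For a milestone $i$
from $v$ to $v'$, put $I_i=[h(v),h(v'))$, which may be empty. For this purpose, orient each undirected edge toward the
larger value of $h$. Then $|I_i|\le\rho_i$, and the intervals along any route cover $[0,1)$. For $x\in[0,1)$, define
\[
  D_x=\{i:x\in I_i\},\qquad Y_x=\min_{i\in D_x}T_i/\rho_i,\qquad \bar F(s)=\int_0^1\Prob(Y_x>s)\,dx .
\]
Every route satisfies
\begin{equation}\label{eq:cuts}
  T(R)\ge\sum_{i\in R:\,I_i\ne\emptyset}|I_i|\,\frac{T_i}{\rho_i}\ge\int_0^1Y_x\,dx .
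\end{equation}

\emph{The design.} Put $\mu=1+6\eta$ and $a=\mu\kappa_\alpha/m$. Since $(m!)^{1/m}\le m$ and $\alpha^{-1/m}\le e$, we have
$a\le e\mu$. For $1\le l\le m$, let $\Delta_l=a/(m-l+1)$ and $s_l=\Delta_1+\dots+\Delta_l$. Then
\[
  \sum_ls_l=am,\qquad\prod_l\Delta_l=(\mu/m)^m/\alpha .
\]
In round $l$, draw a fresh uniform $x$ and run each $i\in D_x$ once with limit $s_l\rho_i$. Certify if no run in the $m$
rounds succeeds. The cost is $am\sum_i|I_i|\rho_i\le\mu\kappa_\alpha\C$. An independent agent is certified with probability
$\prod_l\bar F(s_l)$.

\emph{Validity.} Suppose that this product exceeds $\alpha$. We show that the agent is safe. Monotonicity and the
inequality of arithmetic and geometric means give
\[
  \int_0^1\E\bigl(1-e^{-\eta Y_x}\bigr)\,dx=\eta\int_0^\infty e^{-\eta s}\bar F(s)\,ds
  \ge\eta\sum_l\Delta_le^{-\eta s_l}\bar F(s_l)\ge\eta\mu e^{-\eta a}\ge\eta(1+\eta).
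\]
The last step holds because $\log(\mu/(1+\eta))\ge5\eta/\mu\ge e\mu\eta$ for $\mu\le1.3$.

Let $q=\lfloor1/\delta\rfloor$. Each $I_i$ is half-open with length at most $1/q$. So for each $y\in[0,1)$ the cuts
$D_{(y+l)/q}$, $0\le l<q$, are disjoint, and the corresponding variables $Y$ are independent. Also
$q\int_0^1Y_x\,dx=\int_0^1\sum_lY_{(y+l)/q}\,dy$. This is a finite convex combination, because $D_x$ takes finitely many
values. H\"older's inequality and $\log z\le z-1$ give
\[
  \log\E\exp\Bigl(-\eta q\int_0^1Y_x\,dx\Bigr)\le q\int_0^1\log\E e^{-\eta Y_x}\,dx\le-q\eta(1+\eta).
\]
By \eqref{eq:cuts} and Markov's inequality, $V\le e^{-q\eta^2}=\epsilon$.

Thus $\Nmem\le\Nind\le\mu\kappa_\alpha\C$ for every $\alpha$. Since $\Nmem/c_\alpha$ does not depend on $\alpha$, letting
$\alpha\to0$ gives $\Nmem\le\mu c_\alpha\C$.
\end{proof}

The next proof uses a theorem of Wang and Wang \cite{ww11}. If $K\ge2$ and $\psi$ is a monotone probability density on
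$[0,1]$ with mean $1/K$, then there are random variables $S_1,\dots,S_K$, each with density $\psi$, whose sum is almost
surely one.

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Call routes of length $K$ \emph{shortest}. Let $\pi^*$ attain $H$, with marginals $w_i$; then $\sum_iw_i=K$. The function
$-w\log w$ has infinite slope at zero, so $w_i>0$ on every shortest route. The first-order conditions give
\begin{equation}\label{eq:entropy}
  \prod_{i\in R}w_i\ge e^{-KH}\quad\text{for every shortest }R,\text{ with equality on the support of }\pi^*.
\end{equation}
A milestone occupies the same position in all shortest routes that contain it. Group these milestones into $K$ disjoint
layers by position. For $z\ge0$ with $\sum_iz_i\le1$, the product of the layer sums is at most $K^{-K}$, and therefore
\begin{equation}\label{eq:layers}
  \sum_{R\text{ shortest}}\ \prod_{i\in R}z_i\le K^{-K}.
\end{equation}
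Let $\lambda$ attain $\beta_K$. In each step below we fix $\zeta>0$, let $\epsilon\to0$, and then let $\zeta\to0$.

\emph{Upper bound for $\Nind$.} Use the Poisson design
\[
  g_i(s)=A\,(w_ie^{-\lambda s}+\zeta)\,\one\{s\le1\},\qquad A=(1+\zeta)\,e^{H+\lambda/K}\epsilon^{-1/K}/K .
\]
Put $z_i=\E g_i(T_i)$, and suppose that $\sum_iz_i\le1$. By \eqref{eq:entropy}, a shortest route has
\[
  \Prob(T(R)\le1)\le e^\lambda\prod_{i\in R}\E\bigl[e^{-\lambda T_i};\,T_i\le1\bigr]
  \le e^{\lambda+KH}A^{-K}\prod_{i\in R}z_i .
\]
By \eqref{eq:layers}, the shortest routes contribute at most $(1+\zeta)^{-K}\epsilon$ to $V$. Since
$\Prob(T_i\le1)\le1/(A\zeta)$, the finitely many longer routes contribute $O(\epsilon^{1+1/K})$, uniformly over these
agents. So the design is valid for small $\epsilon$. Its cost is
$c_\alpha A\bigl(K\int_0^1e^{-\lambda s}ds+\zeta|E|\bigr)$, as required.

\emph{Upper bound for $\Nmem$.} In Lemma~\ref{lem:info}(c), take $x_i=A(w_i+\zeta)$ with
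$A=(1+\zeta)e^H(K!\,\epsilon)^{-1/K}/K$. Put $z_i=x_iu_i$, and repeat the argument with the bound
$\Prob(T(R)\le1)\le\prod_{i\in R}u_i/|R|!$. If there are no longer routes, both upper bounds work with $\zeta=0$ at every
$\epsilon$.

\emph{Lower bound for $\Nmem$.} Draw $R$ from $\pi^*$, and give $i\in R$ the rate $t/w_i$, where
$t=(1+\zeta)e^{-H}(K!\,\epsilon)^{1/K}$. By \eqref{eq:entropy}, $V\sim t^Ke^{KH}/K!=(1+\zeta)^K\epsilon$. So all these
agents are unsafe for small $\epsilon$. Since $\E\Lambda_i(s)\le ts$, we get $\Nmem\ge c_\alpha/t$.

\emph{Lower bound for $\Nind$.} The function $\psi(s)=e^{\lambda(1/K-s)}/\beta_K$ is a nonincreasing density on $[0,1]$.
For $K\ge2$, the convex function defining $\beta_K$ has derivative $1/K-1/2\le0$ at zero. Its minimizer is therefore
stationary, which says that $\psi$ has mean $1/K$. Take $S_1,\dots,S_K$ from the theorem of Wang and Wang. For $K=1$ we
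have $\lambda=0$, and we take $S_1$ uniform. In all cases
\[
  \sum_lS_l\le1,\qquad\prod_l\psi(S_l)=\beta_K^{-K}.
\]

Choose an agent at random by drawing $S$ and, independently, a route $(i_1,\dots,i_K)$ from $\pi^*$. Put
\[
  t=(1+\zeta)\,\epsilon^{1/K}e^{-H}/\beta_K,\qquad u_l=\frac t{w_{i_l}\psi(S_l)} .
\]
In the chosen agent, independently over $l$, the effort $T_{i_l}$ equals the fixed number $S_l$ with probability
$1-e^{-u_l}$ and is infinite otherwise. Because $\psi$ is bounded below, its risk satisfies
\[
  \prod_l(1-e^{-u_l})\sim t^Ke^{KH}\beta_K^K=(1+\zeta)^K\epsilon ,
\]
uniformly over the draw. So it is unsafe for small $\epsilon$. A milestone on no shortest route has $\Lambda_i=0$. For any
other milestone,
\[
  \E\Lambda_i(s)=w_i\int_0^{\min(s,1)}\frac t{w_i\psi(y)}\,\psi(y)\,dy\le ts .
\]
Lemma~\ref{lem:info}(a) gives $\Nind\ge c_\alpha/t$.
\end{proof}

\section{Proofs for Section~\ref{sec:example}}

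\begin{proof}[Proof of Proposition~\ref{prop:replay}]
Write $p_i=1-e^{-u_i}$. The number of attempts at $i$ up to the first success there is distributed as $\lceil T_i\rceil$,
with independent exponential $T_i$ of rate $u_i$. Each such attempt is preceded by at most $\ell-1$ repeated steps. So the
agent finishes within $\ell(\sum_iT_i+k)$ attempts.

Hence, if $u$ is unsafe in the memoryless class at budget $B/\ell-k$, the replaying agent is unsafe at budget $B$. The
proof of Lemma~\ref{lem:info}(a) then gives $\sum_iN_iu_i\ge c_\alpha$, where $N_i$ is the expected number of zero-world
attempts at $i$. Lemma~\ref{lem:info}(c) gives the lower bound.

For the upper bound, the first-success counts form an agent of the independent class, and the campaign satisfies
Assumption~\ref{ass:transport} with it. A run $(i,s)$ can be carried out with at most $\lfloor s\rfloor$ attempts from the
prepared state.
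\end{proof}

\end{document}
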